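# Flexible Mixed-Criticality Scheduling: A Counterexample and a Short Proof of a Corrected Utilization Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible mixed-criticality (FMC) model of Chen et al. lets high-criticality tasks switch mode one at a time, and pays for each switch by reducing low-criticality budgets. Its main theorem is a utilization test for the algorithm FMC-EDF-VD, for dual-criticality implicit-deadline sporadic tasks on one preemptive processor. We show that this theorem is false as stated: three jobs and one overrun suffice for a high-criticality deadline miss. We then prove a corrected test for the same algorithm, by two short lemmas and one sum. It follows that the published conditions are sufficient when no low-criticality period exceeds a relative virtual deadline, and we show that this bound on the periods cannot be raised. It also follows that the published conditions are sufficient for all periods and all tuning strategies if low-criticality jobs are served in short instalments, at the cost of additional preemptions.

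**Index Terms:** EDF-VD, mixed-criticality systems, utilization-based analysis, period transformation.

## 1 Introduction

In a mixed-criticality system, a high-criticality (HI) task has an optimistic and a pessimistic worst-case execution time (WCET) [2]. When a job overruns the optimistic one, processor time is taken from the low-criticality (LO) tasks. Classic EDF-VD [3] then discards all LO tasks and moves all HI tasks to HI mode. The FMC model of Chen et al. [1] relaxes both steps:

- Only the task that overran changes mode.
- LO budgets are reduced only by an amount that depends on that task.

The main result of [1], its Theorem 2, says how large this reduction must be. Its proof uses three propositions, four derivation rules, an induction over the mode switches with several cases, and an appendix of algebra.

This paper set out to simplify that proof. **We do not prove the theorem as published, because it is false.** Section 4.1 gives a counterexample and locates the faulty step. In its place we prove three results, all in the model of [1]. Below, $x$ is the virtual deadline factor, $T_i$ is a LO period and $T_h$ is a HI period.

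- **A corrected test for the unchanged algorithm (Theorem 1).** One factor $1-x$ in the published test is replaced by a weight that depends on $T_i/T_h$.
- **The published conditions (Theorem 2).** They suffice for the unchanged algorithm if $T_i\le xT_h$ for all pairs. They suffice for all periods, with no loss of utilization, if LO jobs are served in instalments of period at most $xT_h$.
- **Tightness (Theorem 3).** For every $x\in(0,1)$ and every ratio $T_i/T_h>x$, the published conditions can fail for the unchanged algorithm, and the corrected weight cannot be increased.

The proof gives each task a rate, with the rates summing to one. A mode switch moves rate from the LO tasks to the task that overran. Every job then fits under the rate of its own task, so no interval is overloaded. The switches are handled all at once, without induction, and no earlier schedulability result is used.

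## 2 Related Work

Burns and Baruah [4] proposed reducing LO budgets instead of discarding LO tasks. Liu et al. [5] gave an EDF-VD test for that model, with a single system-wide switch, and [1] extends their argument to independent switches. Our Example 2 also contradicts the test of [5]. Classic EDF-VD [3] is not affected, because its switch removes every LO job and every virtual deadline.

The closest earlier observation is due to Gu and Easwaran [6, Example 2]. They show a LO job that runs before the switch on budget that is later withdrawn, and thereby makes another LO job late. They use this to motivate a different algorithm with a different test. Our counterexamples exploit the same effect, in systems that the tests of [1] and [5] accept. We know of no earlier report that these tests fail, and of no other proof of the test in [1].

Our tools are standard. Mode-dependent rates come from fluid mixed-criticality scheduling [7], which Baruah, Burns and Guo [8] applied to degraded LO service. The busy-interval argument is the usual one for EDF [9]. Work on elastic scheduling [10] recognizes that bandwidth given up by one task can be reused only after a delay. Serving a job in instalments is the period transformation of Sha, Lehoczky and Rajkumar [11], which Vestal [2] applied to mixed criticality.

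Compared with [7], [8], we use rates only in the analysis, and the dispatcher remains EDF. The new element in the proof is the choice of the times at which rate is transferred.

## 3 System Models and Background

We follow [1]. Numbered statements from [1] and [5] refer to their arXiv versions.

### 3.1 Task model

**Tasks.** Finitely many sporadic tasks share one preemptive processor, without overheads. The index $i$ ranges over LO tasks and $h$ over HI tasks, and both kinds are present. Releases of a task with period $T$ are at least $T$ apart, and a job released at $a$ has *real deadline* $a+T$. A LO task $\tau_i$ has WCET $C_i^{LO}>0$. A HI task $\tau_h$ has WCETs $0<C_h^{LO}<C_h^{HI}$. Jobs may finish early.

**Utilization.** For each task, $u^{LO}=C^{LO}/T$ and, where defined, $u^{HI}=C^{HI}/T$. Let $u_{LO}^{LO}=\sum_i u_i^{LO}$ and $u_{HI}^{LO}=\sum_h u_h^{LO}$. Put

$$
r_h=\frac{u_h^{LO}}{u_{HI}^{LO}}\,(1-u_{LO}^{LO}),\qquad \phi(\tau_h)=r_h-u_h^{HI}.
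$$

Thus $r_h$ is the proportional share of $\tau_h$ in the capacity that the LO tasks leave free.

**Service level.** After $k$ mode switches, $\tau_i$ has a level $z_i^k\in[0,1]$, with $z_i^0=1$, and its jobs have *budget* $z_i^kC_i^{LO}$. The utilization that it gives up at the $k$th switch is

$$
\Delta_i^k=(z_i^{k-1}-z_i^k)\,u_i^{LO}.
$$

### 3.2 Execution semantics of FMC-EDF-VD

Fix $x\in(0,1)$. Every task starts in LO mode.

- **Dispatching.** While $\tau_h$ is in LO mode, its job released at $a$ has the *virtual deadline* $a+xT_h$ as its *scheduling deadline*. In all other cases the scheduling deadline is the real one. The processor runs a pending job with the earliest scheduling deadline. Ties are broken arbitrarily.
- **Transition.** If $\tau_h$ is in LO mode and its job runs for $C_h^{LO}$ without finishing, then $\tau_h$ alone enters HI mode. This is a *mode switch*.
- **Update.** At each switch, a tuning strategy chooses the new levels. A LO job whose execution has reached or passed its current budget is *cut off* and is never pending again.
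- **Return.** When no job is pending, all tasks return to LO mode, all levels return to 1, and the count $k$ restarts.

A job *misses* its deadline if it is still pending at its real deadline, after the events of that instant have been processed.

### 3.3 The published test

The factor $x$ must satisfy

$$
u_{LO}^{LO}+\frac{u_{HI}^{LO}}{x}\le 1. \tag{1}
$$

Theorem 2 of [1] asserts that FMC-EDF-VD remains schedulable if, whenever a task $\tau_h$ causes the $k$th switch,

$$
\phi(\tau_h)+(1-x)\sum_i\Delta_i^k\ \ge\ 0, \tag{2}
$$

$$
z_i^k\le z_i^{k-1}\quad\text{for all } i. \tag{3}
$$

In [1], condition (2) is written in the equivalent form $u_{LO}^k\le u_{LO}^{k-1}+\phi(\tau_h)/(1-x)$, where $u_{LO}^k=\sum_i z_i^ku_i^{LO}$.

## 4 The Scheduling Algorithm and Its Repair

### 4.1 Motivational examples

**Example 1.** Consider the following tasks, each of which releases one job in the interval of interest.

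| Task | Criticality | $T$ | $C^{LO}$ | $C^{HI}$ | Release | Actual execution time |
|---|---|---|---|---|---|---|
| $A$ | LO | 40 | 20 | – | 0 | 20 |
| $B$ | HI | 80 | 16 | 32 | 1 | 16 |
| $H$ | HI | 20 | 1 | 7 | 22 | 7 |

Here $u_{LO}^{LO}=1/2$ and $u_{HI}^{LO}=1/4$. The off-line step of [1] selects $x=1/2$, which satisfies (1). We have

$$
\phi(B)=\tfrac25-\tfrac25=0,\qquad \phi(H)=\tfrac1{10}-\tfrac7{20}=-\tfrac14 .
$$

Setting the level of $A$ to 0 when $H$ overruns satisfies (3), and satisfies (2) because $-\frac14+\frac12\cdot\frac12=0$. The system also passes the off-line test of [1], stated as (7) below, with no mandatory service. The schedule involves no ties:

| Interval | Job | Scheduling deadline | What happens |
|---|---|---|---|
| $[0,20)$ | $A$ | 40 | $A$ finishes |
| $[20,22)$ | $B$ | 41 (virtual) | $H$ arrives at 22 |
| $[22,23)$ | $H$ | 32 (virtual) | $H$ overruns and its deadline becomes 42 |
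| $[23,37)$ | $B$ | 41 (virtual) | $B$ finishes without overrunning |
| $[37,43)$ | $H$ | 42 | **$H$ misses its deadline** |

No tuning strategy prevents the miss, since the only LO job finished before the switch.

The faulty step in [1] is Case 2 of Proposition 3. That proposition would bound the deadline of $A$ by $22+x(42-22)=32$, whereas the deadline is 40. Its proof observes that no job with deadline at most 32 is pending when $A$ last runs, and concludes that the earlier releases can be discarded. But $B$ is pending then, with scheduling deadline 41, and it passes the delay on to $H$. Lemma 1 of [1] fails as a result: it bounds the execution of $A$ by 16, whereas $A$ runs for 20.

**Example 2.** Change $B$ to a LO task with $T=40$ and $C^{LO}=16$. Now $u_{LO}^{LO}=9/10$ and $u_{HI}^{LO}=1/20$, so again $x=1/2$ and $\phi(H)=-1/4$. Dropping $A$ and keeping $B$ at level 1 satisfies (2) and (3). The schedule is the same as before.

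This system has only one HI task, so it also belongs to the model of [5]. It passes the test of [5, Theorem 2], which here reads $\frac12\cdot\frac9{10}+\frac12\cdot\frac25+\frac7{20}\le1$. That test is therefore unsound as well.

At time 23, the jobs $B$ and $H$ still need $14+6=20$ units, all due within the next 19. No dispatcher can recover from this state. A repair that keeps every tuning allowed by (2) and (3) must therefore act *before* the switch.

### 4.2 Serving LO jobs in instalments

**Off-line step.** For each LO task, choose a positive integer $m_i$ such that $T_i/m_i\le xT_h$ for every $\tau_h$ with $\phi(\tau_h)<0$. Replace $\tau_i$ by a LO task with period $T_i/m_i$ and WCET $C_i^{LO}/m_i$. No utilization changes.

**Run-time step.** A job of $\tau_i$ released at $a$ is served by jobs of the new task, called *instalments*. They are released at the times $a+\ell T_i/m_i$ for $0\le\ell<m_i$, as long as the job is unfinished. When an instalment is cut off, the job waits for the next one. FMC-EDF-VD runs unchanged on the instalments and the HI jobs.

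## 5 Schedulability Test Condition

### 5.1 The corrected test

Define the weights

$$
w_{ih}=\max\bigl\{0,\ 1-\max\{x,\ T_i/T_h\}\bigr\}.
$$

**Theorem 1.** *Assume (1). Suppose that whenever a task $\tau_h$ causes the $k$th switch, the new levels satisfy (3) and*

$$
\phi(\tau_h)+\sum_i w_{ih}\,\Delta_i^k\ \ge\ 0. \tag{4}
$$

*Then no job misses its deadline under FMC-EDF-VD.*

If $T_i\le xT_h$, then $w_{ih}=1-x$, as in (2). This gives the published conditions in two settings.

**Theorem 2.** *Assume (1), and let the levels be chosen in any way that satisfies (2) and (3) at every switch.*

*(a) If $T_i\le xT_h$ for every $\tau_i$ and every $\tau_h$ with $\phi(\tau_h)<0$, then no job misses its deadline under FMC-EDF-VD.*

*(b) For arbitrary periods, FMC-EDF-VD with instalments finishes every HI job by its deadline. By its own deadline, every job of $\tau_i$ either finishes or receives at least $zC_i^{LO}$, where $z$ is the lowest level of $\tau_i$ in force between its release and its deadline.*

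The bound in (b) is the one that the original budget rule gives to a job that does not miss its deadline.

### 5.2 The proof of correctness

#### 5.2.1 Concepts and notation

For Theorem 1 we prove slightly more: no job is ever pending at its scheduling deadline. Suppose otherwise. Let $t_f$ be the first time at which this happens, and fix such a job, the *late job*. Nothing is pending at a return to LO mode, so we discard everything before the last return that precedes the release of the late job. We also ignore switches after $t_f$. Each HI task then causes at most one switch.

Suppose that the $k$th switch is caused by a job of $\tau_h$ released at $a^k$. For each LO task, put

$$
s_i^k=a^k+\max\{xT_h,\ T_i\}.
$$

At time $s_i^k$ we transfer the rate $\Delta_i^k$ from $\tau_i$ to $\tau_h$. That is, we define

$$
\rho_i(t)=u_i^{LO}-\sum_{k:\ s_i^k\le t}\Delta_i^k,
\qquad
\rho_h(t)=r_h+\sum_{i:\ s_i^k\le t}\Delta_i^k. \tag{5}
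$$

In the second formula, $k$ is the switch caused by $\tau_h$. If there is none, then $\rho_h(t)=r_h$.

The rates sum to 1 at all times, because $\sum_hr_h=1-u_{LO}^{LO}$ and the transfers cancel. They are nonnegative, because $\Delta_i^k\ge0$ by (3) and $\tau_i$ gives up at most $u_i^{LO}$ in total.

Let $J$ be a job released at $a$, and let $\rho$ be the rate of its task. Let $D$ be a scheduling deadline that $J$ has at some time up to $t_f$. Write $\eta(J,D)$ for the time that $J$ runs before $t_f$ under scheduling deadlines at most $D$. We claim that

$$
\eta(J,D)\le\int_a^D\rho(t)\,dt, \tag{6}
$$

*with strict inequality if $J$ is the late job and $D=t_f$.*

#### 5.2.2 Bound for low-criticality tasks

**Lemma 1.** *Claim (6) holds for every job $J$ of a LO task $\tau_i$.*

**Proof.** Here $D=a+T_i$. Let $k$ be the largest index with $s_i^k<D$, or 0 if there is none. Only the first $k$ switches can contribute to $\rho_i$ on $[a,D)$. Hence $\rho_i\ge z_i^ku_i^{LO}$ there, and the integral is at least $z_i^kC_i^{LO}$.

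If $k\ge1$, let $\tau_h$ cause the $k$th switch. The inequality $D>s_i^k$ says that $a>a^k$ and $D>a^k+xT_h$. So the job that overruns is released before $J$, and it is pending with an earlier scheduling deadline until the switch. Hence $J$ does not run before the $k$th switch.

For every $k\ge 0$, then, $J$ runs only under budgets of at most $z_i^kC_i^{LO}$. It receives at most that much, and less if it is still pending at $t_f$. ∎

#### 5.2.3 Bound for high-criticality tasks

**Lemma 2.** *Claim (6) holds for every job $J$ of a HI task $\tau_h$.*

**Proof.** If $D$ is virtual, then $\eta(J,D)\le C_h^{LO}$. The integral is at least $xT_hr_h$, which is at least $C_h^{LO}$ by (1).

If $D$ is real, then $\eta(J,D)\le C_h^{HI}$, and $\tau_h$ has caused some switch $k$. Jobs of $\tau_h$ released before $a^k$ finished by their virtual deadlines, by the choice of $t_f$. Therefore $a\ge a^k$. The rate $\rho_h$ is nondecreasing, and the transfer from $\tau_i$ is in force for a time $w_{ih}T_h$ within $[a^k,a^k+T_h)$. So (4) gives

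$$
\int_a^{a+T_h}\rho_h\ \ge\ \int_{a^k}^{a^k+T_h}\rho_h
\ =\ T_h\Bigl(r_h+\sum_i w_{ih}\Delta_i^k\Bigr)\ \ge\ C_h^{HI}.
$$

In either case, a job still pending at $t_f$ with scheduling deadline $D$ has received strictly less than the corresponding WCET. ∎

#### 5.2.4 Putting it all together

**Proof of Theorem 1.** Call a job *urgent* while it is pending with a scheduling deadline at most $t_f$. Scheduling deadlines never decrease, so an urgent job has been urgent ever since its release. This applies in particular to the late job.

Let $[t_0,t_f)$ be the longest interval ending at $t_f$ throughout which some job is urgent. The processor runs urgent jobs throughout this interval. Every job that is urgent in it was released at or after $t_0$, since otherwise the interval could be extended.

For each such job $J$, let $a_J$ be its release time and $\rho_J$ the rate of its task. Let $D_J$ be the largest scheduling deadline not exceeding $t_f$ that it has had by time $t_f$. The intervals $[a_J,D_J)$ lie in $[t_0,t_f)$, and those of any one task are disjoint. By (6), which is strict for the late job,

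$$
t_f-t_0\ \le\ \sum_J\eta(J,D_J)\ <\ \sum_J\int_{a_J}^{D_J}\rho_J
\ \le\ \int_{t_0}^{t_f}\Bigl(\sum_i\rho_i+\sum_h\rho_h\Bigr)\ =\ t_f-t_0 .
$$

This is a contradiction. ∎

**Proof of Theorem 2.** (a) If $\phi(\tau_h)\ge0$, then (4) follows from (3). Otherwise every $w_{ih}$ equals $1-x$, and (4) is (2). Theorem 1 applies.

(b) The instalments of $\tau_i$ are released at least $T_i/m_i$ apart, and (1)–(3) depend only on utilizations and levels. So (a) applies to the transformed system, and no HI job or instalment misses its deadline. If a job of $\tau_i$ is unfinished at its deadline, then each of its $m_i$ instalments was cut off after running for at least $zC_i^{LO}/m_i$. ∎

### 5.3 Feasibility of the algorithm

Suppose that each $\tau_i$ has a mandatory level $z_i^{man}$, and put $u_{LO}^{man}=\sum_iz_i^{man}u_i^{LO}$. The off-line test of [1, Theorem 5] is

$$
(1-x)\bigl(u_{LO}^{LO}-u_{LO}^{man}\bigr)+\sum_{h:\ \phi(\tau_h)\le0}\phi(\tau_h)\ \ge\ 0. \tag{7}
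$$

With instalments, (1) and (7) do guarantee schedulability. When $\tau_h$ switches, remove LO utilization $\max\{0,-\phi(\tau_h)\}/(1-x)$, which satisfies (2) and (3). Each HI task switches at most once between returns. By (7), the total removed is at most $u_{LO}^{LO}-u_{LO}^{man}$, so no level has to fall below its mandatory value. Theorem 2(b) now applies.

### 5.4 Tightness

**Theorem 3.** *Let $0<x<1$, $\lambda>x$ and $\max\{0,1-\lambda\}<w\le1$. There is a system with one LO task $A$ and two HI tasks $B,H$ that satisfies (1) and*

$$
T_A/T_H=\lambda,\qquad \phi(B)=0,\qquad \phi(H)=-w\,u_A^{LO},
$$

*with the following property. In some run of FMC-EDF-VD, only $H$ overruns, and it misses its deadline whatever level is chosen for $A$.*

Dropping $A$ would satisfy (4) if the weight $w_{AH}=\max\{0,1-\lambda\}$ were raised to $w$. So that weight cannot be increased. Taking $w=1-x$ shows that the published conditions can fail for every ratio $\lambda>x$.

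**Proof.** Choose $D$ with $\max\{1,\lambda\}<D<\lambda+w$. Then choose $U\in(0,1)$ with $U\lambda<D-1$. Finally choose $\varepsilon\in(0,1-U)$ with $\varepsilon D<U(\lambda+w-D)$. Take these tasks:

| Task | $T$ | $C^{LO}$ | $C^{HI}$ | Release |
|---|---|---|---|---|
| $A$ | $\lambda$ | $U\lambda$ | – | $0$ |
| $B$ | $D/x$ | $(1-U-\varepsilon)D$ | $(1-U-\varepsilon)D/x$ | $0$ |
| $H$ | $1$ | $x\varepsilon$ | $\varepsilon+wU$ | $D-1+\varepsilon$ |

Since $u_{HI}^{LO}=x(1-U)$, condition (1) holds with equality. Also $r_B=1-U-\varepsilon$ and $r_H=\varepsilon$, which give the stated values of $\phi$.

Let $A$ and $B$ each need $C^{LO}$, let $H$ need $C^{HI}$, and release no other job until these three have finished. Since $\lambda<D$, the job $A$ runs first, and it finishes before $H$ is released. After its overrun, $H$ has scheduling deadline $D+\varepsilon$, which is later than the virtual deadline $D$ of $B$. So $H$ finishes last, at a time no earlier than

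$$
U\lambda+(1-U-\varepsilon)D+\varepsilon+wU
= D+\varepsilon+U(\lambda+w-D)-\varepsilon D
> D+\varepsilon. \qquad ∎
$$

## 6 Service Level Tuning and Run-Time Cost

Theorem 2(b) covers every tuning strategy that satisfies (2) and (3), including the uniform and dropping-off strategies of [1].

**Case study.** In Example 1, take $m_A=4$, so that $A$ receives up to 5 units in every 10. Then $A$ runs in $[0,5)$, $[10,15)$ and $[20,25)$, and $B$ runs in the two gaps. The job $H$ starts at 25 and overruns at 26, and $A$ is dropped. The job $B$ finishes at 32, and $H$ finishes at 38, before its deadline 42.

**Run-time cost.** A job of $\tau_i$ now generates up to $m_i$ releases, and correspondingly more preemptions. Instalments also postpone LO work, so a job that would have finished before a switch may now be degraded by it. The simulation results of [1] therefore need not carry over, and we have not repeated them.

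## 7 Conclusion and Future Work

The published FMC test counts on bandwidth that a long LO job may already have spent. Transferring that bandwidth at the times $s_i^k$ gives a correct test with a short proof. The published conditions remain sufficient for FMC-EDF-VD when LO periods are at most the relative virtual deadlines, and for all periods when LO jobs are served in instalments. We leave open how few preemptions a scheduler needs in order to honour those conditions under every tuning strategy.
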